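\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\BEoS}{\Theta_{\mathrm{BEoS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Data Geometry and Generalization Below the Edge of Stability:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
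\maketitle

\begin{abstract}
How well a stable two-layer ReLU network generalizes depends on the geometry of its inputs. Liang, Cloninger, Parhi and Wang quantified this with two upper bounds, one for isotropic Beta-radial distributions and one for mixtures of low-dimensional balls. We derive both from one short argument that assumes only textbook facts from learning theory. A single orthogonal projection replaces the metric entropy theory of ReLU variation spaces, and a count of sample points in spherical caps replaces the analysis of the data-dependent weight function. The argument recovers the dependence on the step size, the amplitude and the number of components, and it improves the rates in the sample size. For a union of lines, for example, $n^{-1/6}$ becomes $n^{-2/7}$.
\end{abstract}

\section{Introduction}

Why should one eigenvalue of the training Hessian limit the overfitting of an arbitrarily wide network? Gradient descent with step size $\eta$ tends to operate where the top eigenvalue is at most about $2/\eta$ \citep{cohen}. \citet{source} showed that the value of this constraint depends on the data. For isotropic inputs, their bound on the generalization gap weakens as mass approaches the boundary of the support (their Theorem~3.4). For a mixture of $m$-dimensional balls in $\R^d$, the rate depends on $m$ and not on $d$ (their Theorem~3.10).

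Their proofs import three results: a curvature inequality, a sharp $L^\infty$ entropy estimate for ReLU variation spaces, and a generalization theorem for the uniform ball. They also determine the asymptotics of a weight function $g$, prove uniform convergence of its empirical version, and treat two parameter ranges separately. We show that much less is needed.

\medskip\noindent\textbf{Contributions.}
We prove one inequality (Theorem~\ref{thm:main}), without importing any of those three results, and read off both bounds.
\begin{itemize}
\item \textbf{Isotropic data.} For every $\alpha>0$, the gap on $\mathrm{Beta}(\alpha)$-radial data is $\tilde O\big(n^{-\alpha(d+3)/(2(d^2+3\alpha d+3\alpha))}\big)$. This improves both cases of the earlier bound (Theorem~\ref{thm:beta}).
\item \textbf{Low-dimensional data.} On a mixture of $m$-dimensional balls, the gap is $\tilde O\big(n^{-(m+3)/(2(m^2+3m+3))}\big)$, compared with the earlier $\tilde O(n^{-1/(2m+4)})$. The constant does not involve $d$ (Theorem~\ref{thm:mix}).
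\end{itemize}

\noindent\textbf{Technical novelty.}
Two observations shorten the proof. First, a neuron that fires anywhere in an inner ball is large on an entire boundary cap. It therefore suffices to know that all caps contain enough sample points. This removes $g$, the affine remainder and the case distinction. Second, the error made by rounding a neuron to a grid is a small multiple of an average of its parameter gradients, and on a sample there are only polynomially many such gradients. After we project out the grid neurons and a net of the gradients, the Rademacher complexity reduces to a maximum over a finite set. We never cover or sparsify a class of networks.

\medskip\noindent\textbf{Related work.}
The passage from curvature to a weighted norm is due to \citet{mulayoff} and \citet{nacson}, and beyond interpolation to \citet{qiao} and \citet{shatter}. Proposition~\ref{prop:cost} is a variant of their inequality. A one-sided weight like ours appears in the work of \citet{conv} on convolutional networks. We keep the division of the ball into an interior and a shell, which comes from \citet{shatter}.

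The estimate in Lemma~\ref{lem:rad} is essentially known. \citet{yangzhou} derive it by chaining from uniform approximation theorems that rest on geometric discrepancy theory \citep{matousek,bach,siegel}. The entropy bound of \citet{parhi}, which \citet{source} use, is a close relative. What we add is a direct proof. Its projection step comes from \citet[Theorem~1]{bkp}, and its sampling step from \citet{dudley78}. Rounding neurons to a net goes back at least to \citet{makovoz}, and the joint use of Euclidean distance and distance between activation patterns to \citet{matousek}.

\medskip\noindent\textbf{Scope of analysis.}
We treat the two upper bounds of \citet{source}, uniformly over all widths and all parameters that meet the curvature constraint. Their lower bound and interpolation example are separate results, which we do not revisit. One exponent in their isotropic bound needs a correction when $\alpha<1$; see Remark~\ref{rem:typo}.

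\section{Preliminaries and Notations}

\noindent\textbf{Networks, data, and loss.}
With $\phi(t)=\max\{t,0\}$, a network of any finite width is
\[
f_\theta(x)=\beta+\sum_k v_k\,\phi(\ell_k(x)),\qquad \ell_k(x)=w_k\cdot x-b_k,
\]
where $w_k=0$ is allowed. The sample $\CD=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d.\ from a law $P$ on $\Omega\times[-D,D]$. The domain $\Omega$ is the closed unit ball $\Bb^m\subset\R^m$ or, in Section~\ref{sec:mix}, a union of balls. We write $P$ and $P_n$ for population and sample averages, and set
\[
\loss(\theta)=\tfrac12P_n(f_\theta-y)^2,\qquad \Gap(f_\theta)=\tfrac12\big|(P-P_n)(f_\theta-y)^2\big|.
\]
Throughout, $M$ is any number with $M\ge\max\{D,1,\sup_\Omega|f_\theta|\}$, so that $\Gap(f_\theta)\le2M^2$. Our high-probability bounds hold for all such pairs $(\theta,M)$ at once. We put $A=\frac1\eta-\frac12+4M$ and $L=\log(4n/\delta)$, where $\delta\in(0,1)$.

\medskip\noindent\textbf{Stability and activation cost.}
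Let $\BEoS(\eta,\CD)$ be the set of $\theta$ at which $\loss$ is twice differentiable and $\lambda_{\max}(\nabla^2\loss(\theta))\le2/\eta$. Stability enters only through the \emph{activation cost}
\[
W(\theta)=\sum_k|v_k|\,p_k\,s_k,\qquad p_k=P_n(\ell_k>0),\qquad s_k=P_n\,\phi(\ell_k).
\]

\begin{proposition}\label{prop:cost}
If $\theta\in\BEoS(\eta,\CD)$, then $W(\theta)\le\frac1\eta+M$. In particular, $1+W(\theta)/M\le A/M$.
\end{proposition}
The proof, in Appendix~\ref{app:cost}, evaluates the Hessian in one direction.

\medskip\noindent\textbf{Standard tools.}
Besides Hoeffding's inequality we use the following textbook facts; see \citet[Section~3]{bbl} and \citet[Chapter~4]{dudley99}. The vector $\sigma$ is uniform on $\{\pm1\}^n$.
\begin{itemize}
\item[(F1)] \emph{Counting patterns.} For affine functions $\psi_1,\dots,\psi_k$ on $\R^m$, the set $\{i:\psi_i(a)>0\}$ takes at most $(k+1)^m$ values as $a$ varies.
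\item[(F2)] \emph{Finite maxima.} For finite $G\subset\R^n$, $\E\max_{g\in G}|\ip\sigma g|\le\sqrt{2\log(2|G|)}\,\max_{g\in G}\|g\|$.
\item[(F3)] \emph{VC inequality.} With probability at least $1-\delta$, $|P_n(H)-P(H)|\lesssim_m\sqrt{L/n}$ for all half-spaces and balls $H\subset\R^m$.
\item[(F4)] \emph{Rademacher bound.} Let $\CR$ be a class of $[-1,1]$-valued functions, separable in the supremum norm. With probability at least $1-\delta$,
\[
\sup_{r\in\CR}|(P-P_n)r^2|\le\frac8n\,\E\sup_{r\in\CR}\Big|\sum_i\sigma_ir(x_i,y_i)\Big|+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{itemize}

\section{Boundary Caps and Generalization Bounds}

We need two properties of the inputs: thin shells are light, and caps are not too light.

\begin{definition}
A law on $\Bb^m$, $m\ge1$, is \textbf{$\alpha$-regular} with constant $\kappa\ge1$, where $\alpha>0$, if for all $\varepsilon\in(0,1]$ and all unit vectors $u$,
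\[
P(\|x\|>1-\varepsilon)\le\kappa\,\varepsilon^\alpha,\qquad
P(u\cdot x\ge1-\varepsilon)\ge\kappa^{-1}\varepsilon^{\alpha+\frac{m-1}2}.
\]
\end{definition}

Any law that is invariant under orthogonal maps and satisfies
\begin{equation}\label{eq:radial}
\varepsilon^\alpha\le P(\|x\|>1-\varepsilon)\le m\,\varepsilon^\alpha\qquad(0<\varepsilon\le1)
\end{equation}
is $\alpha$-regular, with $\kappa$ depending only on $m$ and $\alpha$. Indeed, the direction $U=x/\|x\|$ is uniform and independent of $\|x\|$. The events $\|x\|>1-\varepsilon/2$ and $\|U-u\|\le\sqrt\varepsilon$ have probabilities at least $(\varepsilon/2)^\alpha$ and $c_m\varepsilon^{(m-1)/2}$. Together they give $u\cdot x\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

\begin{theorem}[Activation cost controls the gap]\label{thm:main}
Let the input law be $\alpha$-regular on $\Bb^m$, and let
\[
\rho=\frac m{m+3},\qquad 0<\gamma\le\gamma_*:=\frac{\alpha}{\alpha+(m+2\alpha)\rho}=\frac{\alpha(m+3)}{m^2+3\alpha m+3\alpha}.
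\]
With probability at least $1-\delta$, every network satisfies
\[
\Gap(f_\theta)\lesssim_{m,\alpha,\kappa}M^2\left[\Big(1+\frac{W(\theta)}M\Big)^{\rho}\frac L{\sqrt n}\right]^{\gamma}.
\]
\end{theorem}

\noindent\textbf{Sketch proof of Theorem~\ref{thm:main}.}
The shell $\|x\|>1-2\varepsilon$ contributes $O(M^2\varepsilon^\alpha)$. By the cap bound, the neurons of $f_\theta/M$ that fire in the interior have total weight at most $C\asymp(1+W/M)\varepsilon^{-(m+2\alpha)}$. By projection, the interior contributes $O(M^2C^\rho L/\sqrt n)$. We choose $\varepsilon$ to balance the two terms. The full proof is in Appendices~\ref{app:rad} and~\ref{app:main}.

\subsection{The Spectrum of Rates for Isotropic Distributions}

The $\mathrm{Beta}(\alpha)$-radial law on $\Bb^d$, $d\ge2$, has a uniform direction and an independent radius with $P(\|x\|>1-\varepsilon)=\varepsilon^\alpha$. As in the proof of \citet{source}, $\alpha$ is fixed and constants may depend on it.

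\begin{theorem}[Beta-radial distributions]\label{thm:beta}
Let the inputs be $\mathrm{Beta}(\alpha)$-radial, and let $0<\gamma\le\frac{\alpha(d+3)}{d^2+3\alpha d+3\alpha}$. With probability at least $1-\delta$, every $\theta\in\BEoS(\eta,\CD)$ satisfies
\[
\Gap(f_\theta)\lesssim_{d,\alpha}M^2\left[\Big(\frac AM\Big)^{\frac d{d+3}}\frac L{\sqrt n}\right]^\gamma .
\]
\end{theorem}
\begin{proof}
Condition \eqref{eq:radial} holds with $m=d$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}.
\end{proof}

The largest $\gamma$ gives the rate announced in the introduction. To recover Theorem~3.4 of \citet{source}, put $\Delta=d^2+4\alpha d+3\alpha$ and take the smaller value $\gamma=\alpha(d+3)/\Delta$:
\begin{equation}\label{eq:old}
\Gap(f_\theta)\lesssim_{d,\alpha}L\;A^{\frac{\alpha d}\Delta}\;M^{\frac{2d^2+7\alpha d+6\alpha}\Delta}\;n^{-\frac{\alpha(d+3)}{2\Delta}}\qquad\text{for all }\alpha>0.
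\end{equation}
They obtain this power of $n$ for $\alpha\ge\frac{3d}{2d-3}$. For smaller $\alpha$ they obtain $n^{-\alpha/(2d+4\alpha)}$, which is weaker, because in that range
\begin{equation}\label{eq:zeta}
\zeta:=\frac{\alpha(d+3)}{2\Delta}-\frac\alpha{2d+4\alpha}=\frac{\alpha(3d+3\alpha-2\alpha d)}{2\Delta(d+2\alpha)}>0.
\end{equation}

\begin{remark}[The exponent of $A$]\label{rem:typo}
\citet{source} print the exponent of $A$ as $\alpha d/(d^2+4d+3)$, although the optimal shell width in their proof yields $\alpha d/\Delta$, as in \eqref{eq:old}. For $\alpha\ge1$ we have $\Delta\ge d^2+4d+3$, so \eqref{eq:old} implies the printed bound. For $\alpha<1$ it implies the printed bound once $n\ge A^{8/3}$, and the printed bound is false if no restriction is imposed. Appendix~\ref{app:typo} checks these last two claims.
\end{remark}

\subsection{Adaptation to the Intrinsic Dimension}\label{sec:mix}

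\begin{theorem}[Mixtures of balls]\label{thm:mix}
Let the input law be a mixture, with arbitrary weights, of the uniform laws on $J$ balls lying in $m$-dimensional affine subspaces of $\R^d$. Let $0<\gamma\le\frac{m+3}{m^2+3m+3}$ and $L_J=\log(8Jn/\delta)$. With probability at least $1-\delta$, every $\theta\in\BEoS(\eta,\CD)$ satisfies
\[
\Gap(f_\theta)\lesssim_m M^2\left[\Big(\frac{J^2A}M\Big)^{\frac m{m+3}}L_J\sqrt{\frac Jn}\,\right]^\gamma+M^2J\sqrt{\frac{L_J}n}.
\]
\end{theorem}

Take $\gamma=1/(m+1)$. The exponent of $J$ in the first term is then at most $\frac5{2(m+1)}\le\frac4m$. Up to logarithms, we obtain
\[
\Gap(f_\theta)\lesssim_m A^{\frac m{m^2+4m+3}}\,M^2\,J^{\frac4m}\,n^{-\frac1{2m+2}}+M^2J\,n^{-\frac12}.
\]
This is Theorem~3.10 of \citet{source}, with $2m+4$ improved to $2m+2$.

\medskip\noindent\textbf{Sketch proof of Theorem~\ref{thm:mix}.}
The cost $W$ depends only on output weights and preactivation values, so it can be computed in the coordinates of each ball. Keeping a fraction $\hat\pi$ of the sample multiplies it by at most $\hat\pi^{-2}$. We apply Theorem~\ref{thm:main} to each component and average. Appendix~\ref{app:mix} gives the details.

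\section{Discussion and Further Questions}

Both upper bounds follow from one scalar consequence of stability, together with the masses of shells and caps. Symmetry is used only to estimate these masses. Theorem~\ref{thm:main} therefore also covers any law whose density with respect to a Beta-radial law is bounded above and bounded away from zero.

\medskip\noindent\textbf{Limitations.}
Like the original results, ours concern two layers, assume the curvature constraint, and involve the amplitude $M$. The rates still do not match the lower bound $n^{-2\alpha/(d-1+2\alpha)}$ that \citet{source} give for the weighted path-norm class.

\medskip\noindent\textbf{Further Questions.}
Proposition~\ref{prop:cost} tests the Hessian in a direction that weights all sample points equally. Could directions that favor points near the boundary lead to the optimal rate?

\appendix

\section{Complexity of Shallow ReLU Networks by Projection}\label{app:rad}

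Fix $z_1,\dots,z_n\in[-1,1]^{m+1}$. Let $Q=\{a\in\R^{m+1}:\|a\|_\infty=1\}$, a union of $2(m+1)$ facets of dimension $m$. For $a\in Q$ write $\phi_a=(\phi(a\cdot z_i))_{i\le n}\in\R^n$.

\begin{lemma}\label{lem:rad}
Let $C\ge1$, and let $F\subset\R^n$ be a subspace of dimension at most $2$. Let $T$ be the set of vectors $r\in[-1,1]^n$ of the form $r=e+\sum_kc_k\phi_{a_k}$, with $e\in F$, $a_k\in Q$ and $\sum_k|c_k|\le C$. Then
\[
\E\sup_{r\in T}|\ip\sigma r|\lesssim_m C^{\frac m{m+3}}\sqrt n\,\log(2n).
\]
\end{lemma}

\begin{proof}
Let $N=\lceil C^{2/(m+3)}\rceil$. Write $S(a)=\{i:a\cdot z_i>0\}$ and $\CS=\{S(a):a\in Q\}$.

\emph{A net of activation patterns.} By (F1) on each facet, $\CS$ has $O(k^m)$ different traces on any $k$ indices. In particular $|\CS|\lesssim n^m$. Draw $N$ indices independently and uniformly. Two sets that differ in more than $h=2n\log|\CS|/N$ places have the same trace on the draw with probability less than $e^{-Nh/n}=|\CS|^{-2}$. So some draw separates all such pairs in $\CS$. Keeping one set for each trace gives $\CS_0\subset\CS$, of size $O(N^m)$, such that every $S\in\CS$ differs from a member of $\CS_0$ in at most $h$ places.

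\emph{The subspace.} For $S\in\CS$ and $l\le m+1$, let $g_{S,l}=(z_{i,l}\one\{i\in S\})_{i\le n}$. Let $E$ be spanned by $F$, the vectors $g_{S,l}$ with $S\in\CS_0$, and the vectors $\phi_{a'}$ with $a'\in Q\cap N^{-1}\mathbb Z^{m+1}$. Then $\dim E\lesssim N^m$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $E$ and $E^\perp$. Every $g_{S,l}$ is within distance $\sqrt h$ of $E$, so by (F2),
\[
Z:=\max_{S\in\CS,\;l\le m+1}|\ip\sigma{\Pi^\perp g_{S,l}}|\qquad\text{satisfies}\qquad\E Z\lesssim\sqrt{n/N}\,\log(2n).
\]

\emph{Rounding.} Round $a\in Q$ to a grid point $a'$ of the same facet, with $\|a-a'\|_1\le m/N$. The segment between them lies in $Q$, and the fundamental theorem of calculus gives
\[
\phi_a=\phi_{a'}+\int_0^1\sum_l(a_l-a'_l)\,g_{S(a'+t(a-a')),\,l}\;dt.
\]
Since $\Pi^\perp\phi_{a'}=0$, we get $|\ip\sigma{\Pi^\perp\phi_a}|\le mZ/N$. Hence, for all $r\in T$,
\[
|\ip\sigma r|\le|\ip{\Pi\sigma}r|+|\ip\sigma{\Pi^\perp r}|\le\sqrt n\,\|\Pi\sigma\|+CmZ/N.
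\]
As $\E\|\Pi\sigma\|^2=\dim E$, the right side has expectation $\lesssim\sqrt n\,\big(N^{m/2}+CN^{-3/2}\log(2n)\big)$. The choice of $N$ gives the claim.
\end{proof}

\section{Activation Cost from Stability: Proof of Proposition~\ref{prop:cost}}\label{app:cost}

Move the parameters along the line $v_k(t)=v_k+ts_k$, $b_k(t)=b_k-tv_kp_k$. Its squared speed is $V=\sum_k(s_k^2+v_k^2p_k^2)\ge2W$. For small $t\ge0$,
\[
\phi\big(\ell_k(x_i)+tv_kp_k\big)=\phi(\ell_k(x_i))+tv_kp_k\chi_{ki},
\]
where $\chi_{ki}\in\{0,1\}$ does not depend on $t$ and equals $1$ if $\ell_k(x_i)>0$. The output at $x_i$ is therefore $f_\theta(x_i)+tG_i+t^2H_i$, with
\[
G_i=\sum_k\big(s_k\phi(\ell_k(x_i))+v_k^2p_k\chi_{ki}\big),\qquad H_i=\sum_kv_kp_ks_k\chi_{ki}.
\]
Here $P_nG\ge V$ and $|H_i|\le W\le V/2$. Differentiating the loss twice at $t=0$ gives
\[
\frac2\eta V\ \ge\ P_nG^2+2P_n\big[(f_\theta-y)H\big]\ \ge\ V^2-2MV.
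\]
Thus $W\le V/2\le\frac1\eta+M$. Since $M\ge1$, also $M+W\le A$. \qed

\section{Generalization Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\Gap\le2M^2$ and $\min\{1,t^{\gamma_*}\}\le t^\gamma$ for $t>0$, it suffices to treat $\gamma=\gamma_*$. Put $q=m+2\alpha$. For each integer $B\ge1$ define $\varepsilon=\varepsilon_B$ by
\begin{equation}\label{eq:eps}
\varepsilon^{\alpha+q\rho}=c_0B^\rho L/\sqrt n,
\end{equation}
where $c_0=c_0(m,\kappa)\ge1$ is fixed in Step~1. We show that, simultaneously for all $B$,
\begin{equation}\label{eq:goal}
W(\theta)\le BM\quad\Longrightarrow\quad\Gap(f_\theta)\lesssim M^2\varepsilon_B^\alpha .
\end{equation}
The choice $B=\lceil1+W(\theta)/M\rceil$ then proves the theorem. Claim \eqref{eq:goal} is trivial if $\varepsilon_B\ge1/2$, so we consider only those $B$ with $\varepsilon_B<1/2$. There are at most $n^2$ of them, because $\rho\ge1/4$. Let $I=\{x:\|x\|\le1-2\varepsilon\}$.

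\medskip\noindent\textbf{Step 1: caps and the shell.}
Since $q\rho\ge\frac{m^2}{m+3}\ge\frac{m-1}2$, equation \eqref{eq:eps} gives
$\varepsilon^\alpha\ge\varepsilon^{\alpha+(m-1)/2}\ge c_0L/\sqrt n$.
Take $c_0$ large. By regularity and (F3), with probability at least $1-\delta/2$, for all these $B$ and all unit vectors $u$,
\begin{equation}\label{eq:caps}
P_n(u\cdot x\ge1-\varepsilon)\ge\tau:=\frac{\varepsilon^{\alpha+(m-1)/2}}{2\kappa},
\qquad P(I^c)+P_n(I^c)\lesssim\varepsilon^\alpha.
\end{equation}

\noindent\textbf{Step 2: neurons that fire in the interior.}
Suppose $\ell_k>0$ somewhere on $I$, so that $b_k<(1-2\varepsilon)\|w_k\|$. Write $w_k=\|w_k\|u$ with $u$ a unit vector. On the cap $u\cdot x\ge1-\varepsilon$,
\[
\ell_k(x)\ge(1-\varepsilon)\|w_k\|-b_k\ge\varepsilon\max\{\|w_k\|,|b_k|\}>0.
\]
The middle inequality is immediate if $|b_k|\le\|w_k\|$. Otherwise $b_k<0$, and its left side is at least $|b_k|$. By \eqref{eq:caps}, $p_k\ge\tau$ and $s_k\ge\tau\varepsilon\|(w_k,b_k)\|_\infty$. If $W(\theta)\le BM$, summing over these neurons gives
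\[
\sum_{k\text{ firing on }I}|v_k|\,\|(w_k,b_k)\|_\infty\le\frac{W(\theta)}{\tau^2\varepsilon}\le MC_B,\qquad C_B:=4\kappa^2B\varepsilon^{-q}.
\]
All other neurons vanish on $I$. So the normalized residual $\one_I(x)(f_\theta(x)-y)/(2M)$ lies in the class $\CR_B$ of all $[-1,1]$-valued functions on $\Bb^m\times[-D,D]$ of the form
\[
\one_I(x)\Big(\lambda_0+\lambda_1y+\sum_kc_k\,\phi\big(a_k\cdot(x,-1)\big)\Big),\qquad \lambda_0,\lambda_1\in\R,\quad a_k\in Q,\quad\sum_k|c_k|\le C_B.
\]
This class depends on neither the sample nor $M$. It is separable, being a set of continuous functions on $I\times[-D,D]$ extended by zero.

\medskip\noindent\textbf{Step 3: the gap.}
Apply Lemma~\ref{lem:rad} with $z_i=\one_I(x_i)(x_i,-1)$, and with $F$ spanned by $(\one_I(x_i))_i$ and $(y_i\one_I(x_i))_i$. Then apply (F4) with failure probability $\delta/(2n^2)$ for each $B$. With probability at least $1-\delta/2$, for all these $B$,
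\[
\sup_{r\in\CR_B}|(P-P_n)r^2|\lesssim C_B^\rho\,L/\sqrt n\lesssim\varepsilon^\alpha,
\]
where the last step is \eqref{eq:eps}. Together with \eqref{eq:caps}, this gives
\[
\Gap(f_\theta)\le2M^2\Big(\sup_{r\in\CR_B}|(P-P_n)r^2|+P(I^c)+P_n(I^c)\Big)\lesssim M^2\varepsilon^\alpha,
\]
which is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

Generate each example by first drawing its component $j$, with probability $\pi_j$. Let $\hat\pi_j$ be the fraction of examples from component $j$. When $\hat\pi_j>0$, let $\Gap_j$ and $W_j$ be the gap and the activation cost for that component and its subsample. The loss is at most $2M^2$, so
\begin{equation}\label{eq:split}
\Gap(f_\theta)\le\sum_{j:\hat\pi_j>0}\hat\pi_j\,\Gap_j+2M^2\sum_j|\pi_j-\hat\pi_j|.
\end{equation}
By Hoeffding's inequality, the last sum is at most $J\sqrt{L_J/n}$ with probability at least $1-\delta/2$.

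Condition on the component labels, so that each subsample is i.i.d.\ from its component. Parametrize the $j$th ball affinely by $\Bb^m$. Then $f_\theta$ becomes a network on $\Bb^m$ with the same output weights and preactivation values. The input law becomes uniform on $\Bb^m$, and it satisfies \eqref{eq:radial} with $\alpha=1$ because $\varepsilon\le1-(1-\varepsilon)^m\le m\varepsilon$.

Both $p_k$ and $s_k$ are averages of nonnegative numbers, so $W_j\le W/\hat\pi_j^2$. Proposition~\ref{prop:cost} gives $1+W_j/M\le A/(M\hat\pi_j^2)$. Apply Theorem~\ref{thm:main} to each nonempty subsample, of size $n\hat\pi_j$, with failure probability $\delta/(2J)$. This yields
\[
\sum_{j:\hat\pi_j>0}\hat\pi_j\,\Gap_j\lesssim_m M^2\left[\Big(\frac AM\Big)^\rho\frac{L_J}{\sqrt n}\right]^\gamma\sum_j\hat\pi_j^{1-\nu},
\qquad\nu=\gamma\Big(2\rho+\frac12\Big)\le\frac{5m+3}{2m^2+6m+6}<1.
\]
By concavity, $\sum_j\hat\pi_j^{1-\nu}\le J^\nu$. Substituting into \eqref{eq:split} proves the theorem. \qed

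\section{The Printed Exponent When \texorpdfstring{$\alpha<1$}{alpha < 1}}\label{app:typo}

This appendix supports Remark~\ref{rem:typo} and is not used in the proofs above. Let $\alpha<1$. The printed bound is $A^{\alpha d/(d^2+4d+3)}M^{2-\alpha d/\Delta}n^{-\alpha/(2d+4\alpha)}$, up to constants and logarithms in $n$ and $1/\delta$. Set
\[
\xi=\frac{\alpha d}\Delta-\frac{\alpha d}{d^2+4d+3}=\frac{\alpha d(1-\alpha)(4d+3)}{\Delta(d+1)(d+3)}>0.
\]

\emph{It holds for $n\ge A^{8/3}$.} Apart from the factor $L$, the ratio of \eqref{eq:old} to the printed bound is $A^\xi n^{-\zeta}$. By \eqref{eq:zeta}, $\zeta\ge\frac{3\alpha d(1-\alpha)}{2\Delta(d+3)}\ge\frac38\xi$, so this ratio is at most $1$.

\emph{It fails without a restriction.} Fix an odd $n$, take $\eta=1$ and $D\ge1$, and let $y=\pm D$ with equal probabilities, independently of $x$. Realize $f_\theta\equiv D$ by $\beta=D$ and one neuron with $\|w_1\|=1$ and $b_1=2$. Then $\lambda_{\max}(\nabla^2\loss)=1$, $M=D$ and $A\le5D$. Every sample has $\Gap(f_\theta)=D\,|P_ny|\ge D^2/n$, whereas the printed bound is $O(D^{2-\xi})$ as $D\to\infty$.

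\end{document}
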